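# A Short Proof and a Correction of the Laplacian Drift Bound for Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Arafat, Basu, Gel and Rawat (2026, Theorem 2) bound how far an adversary with row and column budgets can move the normalized hypergraph Laplacian. Their upper bound is false as printed: it differs from the inequality their proof reaches, and it fails for ordinary 0/1 hypergraphs. We give a short proof of a bound that is stronger than the one their proof reaches, under the same hypotheses. The only tools are an entrywise comparison and the Cauchy–Schwarz inequality. Our bound implies the printed one whenever the two relative budgets are not too unbalanced, and this restriction is optimal up to a constant factor. A single $3\times3$ matrix proves their lower bound and shows that our upper bound is attained.

## 1. Introduction

Many hypergraph neural networks propagate features through the normalized Laplacian of Zhou et al. (2006). An attacker who edits node–hyperedge incidences changes this operator, and the spectral norm of the change is called the *Laplacian drift*. The main theorem of Arafat et al. (2026) bounds the drift from above and below, and motivates their attack and defense. We give a simpler proof of that theorem, after a correction that its statement requires.

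**Why Can the Proof Be Shorter?** The original argument treats the Laplacian as a product of matrices and perturbs each factor. It needs three auxiliary lemmas, the mean value theorem, an identity for a difference of inverses, and a final expansion into seven terms. Its lower bound is a separate six-step computation. But a change of degrees only multiplies each entry of a nonnegative matrix of norm at most one by a number close to one. This observation handles node degrees and hyperedge degrees together.

**Related Works: Perturbing Normalized Laplacians.** Comparing two Laplacians through a hybrid, with the edges of one graph and the degrees of the other, is a standard device for random graphs (Oliveira, 2009; Chung & Radcliffe, 2011). We borrow it. Ghoshdastidar & Dukkipati (2017) apply it to Zhou's Laplacian, in a model where whole hyperedges are present or absent, so their sizes are not perturbed. Deterministic bounds for graphs appear in Keriven & Vaiter (2020, Lemma 11) and Kenlay et al. (2021). Our one lemma is the classical test of Schur (1911). The use of signed constant blocks for the lower bound comes from Arafat et al. We know of no other proof of their theorem.

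We make **two contributions**.

**i) Proof:** We prove a sharper upper bound in three short steps, and the lower bound by reading off one eigenvalue (Theorem 1).

**ii) Correction:** We refute the printed upper bound and determine, up to a constant factor, how much imbalance between the budgets it tolerates (Proposition 1).

## 2. Background: Hypergraphs and Laplacians

Let $H$ be a real $n\times m$ incidence matrix, with rows indexed by nodes and columns by hyperedges. Assume that the **degrees** $d_v\triangleq\sum_e H_{ve}$ and $\delta_e\triangleq\sum_v H_{ve}$ are positive. The **normalized Laplacian** is

$$L_H\triangleq I-BB^\top,\qquad B_{ve}\triangleq\frac{H_{ve}}{\sqrt{d_v\delta_e}}.$$

Primes denote the same quantities for a second matrix $H'$. We write $\|\cdot\|$ for the spectral norm and $J_{r\times c}$ for the all-ones matrix. Absolute values and inequalities of matrices are entrywise. If $|M|\le N$, then $\|M\|\le\|N\|$, because $|x^\top My|\le|x|^\top N|y|$.

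## 3. Formalizing the Adversary and the Claim

**Definition 1.** An *attack* with budgets $\epsilon_{\rm row},\epsilon_{\rm col}>0$ is a pair $H\ge0$ and $H'=H+E$, both with positive degrees, such that

$$\max_v\sum_e|E_{ve}|\le\epsilon_{\rm row},\qquad \max_e\sum_v|E_{ve}|\le\epsilon_{\rm col}.$$

It is *unnoticeable* if $d'_{\min}\ge d_{\min}$ and $\delta'_{\min}\ge\delta_{\min}$.

As in the source, $H'$ may have negative entries. The source also requires $\epsilon_{\rm row}\le d_{\max}$ and $\epsilon_{\rm col}\le\delta_{\max}$. Our upper bounds do not need this, and all our examples satisfy it. Put

$$a\triangleq\frac{\epsilon_{\rm row}}{d_{\min}},\quad b\triangleq\frac{\epsilon_{\rm col}}{\delta_{\min}},\quad \kappa_d\triangleq\frac{d_{\max}}{d_{\min}},\quad \kappa_\delta\triangleq\frac{\delta_{\max}}{\delta_{\min}},\quad K\triangleq\kappa_d\kappa_\delta.$$

In this notation, Theorem 2 of Arafat et al. states that, for unnoticeable attacks,

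$$2\sqrt{ab}+ab\ \le\ \|L_H-L_{H'}\|\ \le\ U_{\rm printed}\triangleq\big(2\sqrt{ab}+ab\big)\big((1+a)\sqrt K+K\big).\tag{1}$$

*a. The hypothesis.* Unnoticeability is part of the statement in their Appendix A.3, although their main text omits it. It cannot simply be dropped. For $H=I_2$ and $H'=\left(\begin{smallmatrix}1&-t\\-t&1\end{smallmatrix}\right)$, the drift is $\big(\tfrac{1+t}{1-t}\big)^2-1$, which is unbounded as $t\uparrow1$.

*b. The lower bound.* As their proof explains, this is an existence claim. It cannot hold for every attack, since $H=I$ and $H'=2I$ have the same Laplacian. Their witnesses have $d_{\min}=ch$, $\delta_{\min}=rh$ and $a=b$, for positive integers $r,c$ and real $h>0$.

*c. The upper bound.* Their proof does not end at $U_{\rm printed}$. Its last line is

$$U_{\rm derived}\triangleq K(a+b+ab)+(1+a)\big(2\sqrt{Kab}+ab\big).\tag{2}$$

Where (2) has $K(a+b)$, (1) has $2K\sqrt{ab}$, which is smaller unless $a=b$.

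## 4. Theoretical Analysis

**I. Upper and Lower Bounds.**

**Theorem 1** (Laplacian drift). *Let $\mu\triangleq\min\{\kappa_d,1+a\}\cdot\min\{\kappa_\delta,1+b\}$.*

*(a) Every unnoticeable attack satisfies*

$$\|L_H-L_{H'}\|\le(a+b+ab)+\big(2\sqrt{\mu ab}+ab\big).\tag{3}$$

*(b) For all positive integers $r,c$ and all reals $h,t>0$, some unnoticeable attack with $d_{\min}=ch$, $\delta_{\min}=rh$ and $a=b=t$ attains equality in (3). Its drift is $4t+4t^2>2\sqrt{ab}+ab$.*

*Implications:* (i) Since $\mu\le K$ and $K\ge1$, each bracket in (3) is at most the corresponding term of $U_{\rm derived}$. Part (b) gives the lower bound in (1) for every choice of budgets and minimum degrees that the original construction covers. So Theorem 1 implies both bounds that the original proof establishes.

(ii) We have

$$U_{\rm printed}\ge\big(2\sqrt{ab}+ab\big)\big(\sqrt K+K\big)\ge2K\sqrt{ab}+2\sqrt{\mu ab}+2ab.$$

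Hence (3) implies the printed upper bound whenever $a+b\le2K\sqrt{ab}$, and in particular whenever $K^{-2}\le a/b\le K^2$.

(iii) Condition numbers are unnecessary. Indeed, $2\sqrt{\mu ab}\le a(1+b)+b(1+a)$, so the drift is at most $2a+2b+4ab$.

**II. Failure of the Printed Bound.** The threshold $K^2$ in (ii) cannot be raised to $400K^2$.

**Proposition 1.** *For all integers $K\ge1$ and $k\ge400K^2$, there is an unnoticeable attack with 0/1 matrices $H,H'$ and with $\kappa_d\kappa_\delta=K$, $a=1$, $b=1/k$, such that*

$$U_{\rm printed}<0.31\qquad\text{and}\qquad\|L_H-L_{H'}\|>0.49.$$

*Implications:* The product of the relative budgets does not control the drift. Even for a regular, uniform $H$, the drift can stay above $0.49$ while $ab\to0$.

**III. Two Extensions.** Neither is needed for Theorem 1. The first extends the lower bound to all parameters. Together with (iii), it determines the worst-case drift within a factor of four.

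**Proposition 2.** *Fix any positive $d_{\min},\delta_{\min},\epsilon_{\rm row},\epsilon_{\rm col}$. The supremum of the drift over unnoticeable attacks with these parameters is at least $a+b+ab\ge2\sqrt{ab}+ab$.*

The second removes the degree hypothesis when the perturbed weights are nonnegative.

**Proposition 3.** *Every attack with $H'\ge0$, unnoticeable or not, satisfies (3) with $\mu$ replaced by $1$.*

## 5. Conclusion and Future Directions

Treating the change of degrees entrywise shortens the proof of the drift bound and removes its dependence on condition numbers. We leave open the exact worst-case drift for unequal relative budgets and for 0/1 hypergraphs.

*Limitations.* We do not prove the printed upper bound for all parameters, because it is false. Our lower-bound witnesses have negative entries in $H'$, as the original ones do. This is unavoidable once $2\sqrt{ab}+ab>1$: if $H'\ge0$, both Laplacians have spectrum in $[0,1]$, so the drift is at most $1$. We do not address the source's graph theorem, convergence lemma or experiments.

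## Impact Statement

A robustness guarantee based on $U_{\rm printed}$ can underestimate an attacker whose budgets are very unbalanced. Bound (3) can be used in its place.

# A. Details of Theoretical Analysis

## A.1. Proof of Theorem 1

**Part a: The upper bound.**

**Step 1: Normalizing by the perturbed degrees.** Write $B'=C+F$, where $C_{ve}\triangleq H_{ve}/\sqrt{d'_v\delta'_e}$ and $F_{ve}\triangleq E_{ve}/\sqrt{d'_v\delta'_e}$. Then

$$L_H-L_{H'}=\big(CC^\top-BB^\top\big)+\big(CF^\top+FC^\top+FF^\top\big).\tag{4}$$

Since $d'_v\ge d_{\min}$ and $\delta'_e\ge\delta_{\min}$, the budgets give

$$|d_v-d'_v|\le\sum_e|E_{ve}|\le a\,d'_v,\qquad|\delta_e-\delta'_e|\le\sum_v|E_{ve}|\le b\,\delta'_e.\tag{5}$$

**Step 2: The change of degrees.** For nodes $u,v$ and a hyperedge $e$,

$$C_{ue}C_{ve}=B_{ue}B_{ve}\cdot\sqrt{\frac{d_u}{d'_u}\cdot\frac{d_v}{d'_v}}\cdot\frac{\delta_e}{\delta'_e}.$$

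The square root lies between $d_u/d'_u$ and $d_v/d'_v$, so by (5) it is within $a$ of $1$. The last factor is within $b$ of $1$. Their product is therefore within $a+b+ab$ of $1$. Summing over $e$ and using $B\ge0$ gives

$$|CC^\top-BB^\top|\le(a+b+ab)\,BB^\top.$$

The Schur test (Lemma 1 below), with weights $d,\delta$, gives $\|B\|\le1$. So the first bracket of (4) has norm at most $a+b+ab$.

**Step 3: The change of incidences.** Apply the Schur test with weights $d',\delta'$. By (5), it gives $\|F\|\le\sqrt{ab}$. Since $d_v/d'_v\le\min\{\kappa_d,1+a\}$ and $\delta_e/\delta'_e\le\min\{\kappa_\delta,1+b\}$, it also gives $\|C\|\le\sqrt\mu$. So the second bracket of (4) has norm at most $2\sqrt{\mu ab}+ab$. This proves (3).

**Part b: The lower bound.** Let $J=J_{r\times c}$ and

$$H=h\,\mathrm{diag}(1+t,\,1+t,\,1)\otimes J,\qquad H'=h\,M\otimes J,\qquad M=\begin{pmatrix}1+t&-t&0\\-t&1+t&0\\0&0&1\end{pmatrix}.$$

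In $H'$, every node has degree $ch=d_{\min}$ and every hyperedge has degree $rh=\delta_{\min}$. The attack is thus unnoticeable, and its budgets $tch$ and $trh$ give $a=b=t$. We have $B=I_3\otimes J/\sqrt{rc}$ and $B'=M\otimes J/\sqrt{rc}$, so

$$L_H-L_{H'}=(M^2-I_3)\otimes\tfrac1rJ_{r\times r}.$$

The second factor has norm $1$, and $M$ has eigenvalues $1,\,1,\,1+2t$. The drift is therefore $4t+4t^2$. This equals the right side of (3), because $\mu=(1+t)^2$. $\square$

### A.1.1. Technical Result

**Lemma 1** (Schur test). *Let $X$ be a real matrix and let $p_v,q_e$ be positive weights. Suppose that $\sum_e|X_{ve}|\le\alpha p_v$ for all $v$ and $\sum_v|X_{ve}|\le\beta q_e$ for all $e$. Then the matrix with entries $X_{ve}/\sqrt{p_vq_e}$ has norm at most $\sqrt{\alpha\beta}$.*

*Proof.* For unit vectors $x,y$, Cauchy–Schwarz gives

$$\Big(\sum_{v,e}\frac{X_{ve}\,x_vy_e}{\sqrt{p_vq_e}}\Big)^2\le\Big(\sum_{v,e}\frac{|X_{ve}|\,x_v^2}{p_v}\Big)\Big(\sum_{v,e}\frac{|X_{ve}|\,y_e^2}{q_e}\Big)\le\alpha\beta.\qquad\square$$

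## A.2. Proof of Proposition 1

Let $H$ consist of hyperedges $e_0,\dots,e_k$ that partition the nodes, where $e_k$ has $Kk$ nodes and each of the others has $k$. For $i=1,\dots,k$, add the $i$-th node of $e_0$ to $e_i$, keeping it in $e_0$ as well.

No degree decreases, and each row and each column has at most one edit. So the attack is unnoticeable with $\epsilon_{\rm row}=\epsilon_{\rm col}=1$. It has $a=1$, $b=1/k$, $\kappa_d=1$ and $\kappa_\delta=K$. Hence

$$U_{\rm printed}=\Big(\frac2{\sqrt k}+\frac1k\Big)\big(2\sqrt K+K\big)\le\Big(\frac1{10K}+\frac1{400K^2}\Big)\,3K<0.31.$$

Let $x$ be the unit vector equal to $k^{-1/2}$ on $e_0$ and $0$ elsewhere. Then $\|B^\top x\|^2=1$. After the attack, each node of $e_0$ has degree $2$. So $B'^\top x$ has entry $1/\sqrt2$ at $e_0$, and entry $(2k\delta'_{e_i})^{-1/2}\le(2k^2)^{-1/2}$ at each of $e_1,\dots,e_k$. Therefore

$$\|L_H-L_{H'}\|\ge\|B^\top x\|^2-\|B'^\top x\|^2\ge\frac12-\frac1{2k}>0.49.\qquad\square$$

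## A.3. Proofs of the Extensions

*Proof of Proposition 2.* Write $d,\delta$ for the prescribed minimum degrees. Fix $h>0$, and set $c=\lceil(d+\epsilon_{\rm row})/h\rceil$ and $r=\lceil(\delta+\epsilon_{\rm col})/h\rceil$. Take the block-diagonal matrix

$$H=hJ_{r\times c}\oplus J_{N\times N}\oplus dJ_{N\times1}\oplus\delta J_{1\times N}.$$

For large $N$, its minimum degrees are $d$ and $\delta$. Let the entries of $E$ be $-\epsilon_{\rm row}/N$ in block $(1,2)$, $-\epsilon_{\rm col}/N$ in block $(2,1)$, and $0$ elsewhere.

The rows and columns of the first block use their budgets exactly, and their degrees become $ch-\epsilon_{\rm row}\ge d$ and $rh-\epsilon_{\rm col}\ge\delta$. Those of the second block use $O(1/N)$ and keep degree $N-O(1/N)$. So for large $N$ this is an unnoticeable attack. Using $\|B\|\le1$ and keeping only block $(1,1)$ of $B'$,

$$\|L_H-L_{H'}\|\ge\|B'\|^2-1\ge\frac{ch}{ch-\epsilon_{\rm row}}\cdot\frac{rh}{rh-\epsilon_{\rm col}}-1.$$

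As $h\to0$, the right side tends to $(1+a)(1+b)-1$. $\square$

*Proof of Proposition 3.* Normalize by the clean degrees instead. Put $\tilde C_{ve}=H'_{ve}/\sqrt{d_v\delta_e}$ and $\tilde F_{ve}=E_{ve}/\sqrt{d_v\delta_e}$. The inequalities (5) hold for every attack when their right sides are replaced by $a\,d_v$ and $b\,\delta_e$.

Since $H'\ge0$, Step 2 applies with $H$ and $H'$ exchanged, and gives $\|\tilde C\tilde C^\top-B'B'^\top\|\le a+b+ab$. Also $\tilde C=B+\tilde F$, where $\|B\|\le1$ and $\|\tilde F\|\le\sqrt{ab}$ by Lemma 1. Hence $\|\tilde C\tilde C^\top-BB^\top\|\le2\sqrt{ab}+ab$. Adding the two estimates proves the claim. $\square$
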